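\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Coordinated Decode-forward and Compute-forward Coding for the Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the full-duplex two-way relay channel with direct links and give a coding scheme in which the relay makes the inputs of the two users dependent. The relay broadcasts an index that selects a matching pair of codewords. The index also acts as a hash of the messages, which repays the rate spent on it. The resulting region contains both regions of Zhong and Vu, and it can exceed everything achievable with non-adaptive users by a factor approaching two in sum rate. It gives the capacity region of every discrete memoryless two-way relay channel that has sufficiently large side links to and from the relay. For the Gaussian channel with bounded ratios between the transmit powers, it reaches the cut-set bound up to a gap that vanishes when the SNR at the users grows and the relay noise becomes small relative to the user noises. At any fixed powers and user noises, it outperforms all non-adaptive codes once the relay noise is small enough.
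\end{abstract}

\section{Introduction}
Shannon's inner and outer bounds for the two-way channel \cite{shannon} differ in one respect: the inputs are independent in the first and arbitrary in the second. The same difference appears in the two-way relay channel (TWRC), where a relay assists the exchange. The cut-set bound allows dependent user inputs, but the users hold independent messages.

Several schemes are known for the TWRC with direct links. Rankov and Wittneben \cite{rankov} adapted the strategies of Cover and El Gamal \cite{cover}, and Xie \cite{xie} gave a decode-forward (DF) scheme based on binning. Compute-forward \cite{nazer,nam} was extended to direct links by Song and Devroye \cite{song}. Zhong and Vu \cite{zv} proved a partial DF region for the discrete memoryless channel and a combined DF and compute-forward region for the Gaussian channel. These two theorems are our starting point. Later work added coherent block Markov coding to partial DF \cite{haija} and combined DF with noisy network coding \cite{nnc,zv2}. Gaussian capacity is known to within half a bit without direct links \cite{nam}, and noisy network coding gives a constant gap with them \cite{nnc}.

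All these TWRC schemes use independent user inputs, apart from time sharing. Their rates therefore lie inside the cut-set bound for independent inputs. Here we go beyond that bound. After decoding a part of each message, the relay searches for an index under which the two corresponding codewords look as if they had been drawn from a prescribed joint distribution. It broadcasts the index, and the users then send these codewords. The index has rate equal to the mutual information between the codewords. Each user gains the same rate when decoding, because few wrong messages of the other user match its own codeword under that index. We obtain the following results.
\begin{itemize}
\item Theorems \ref{thm:main} and \ref{thm:gauss} give regions with dependent inputs. They contain both regions of \cite{zv} and, for our Gaussian model, the full-duplex region of \cite{haija}.
\item Theorem \ref{thm:side} gives the capacity region of any discrete memoryless TWRC with sufficiently large side links. In Corollary \ref{cor:two}, the sum rate is asymptotically at least twice that of any non-adaptive code.
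\item Theorem \ref{thm:gap} gives the Gaussian capacity region up to a vanishing gap when the power ratios are bounded, the SNR at the users is high and the relay is much less noisy than the users. Corollary \ref{cor:strict} shows that non-adaptive codes are suboptimal at every user SNR if the relay noise is small enough.
\end{itemize}

The search for matching codewords goes back to Marton \cite{marton}. Its use by a third node to correlate two encoders is the cooperation facilitator of Noorzad, Effros, Langberg and Ho \cite{nelh,nel}, which is the closest earlier idea. Their facilitator serves a multiple access channel over dedicated links. In our setting the index competes with the messages for the channel, and the new point is that its rate is recovered. Han \cite{han} obtained dependent inputs in the two-way channel without a relay by a different method. Our computation layer uses the common parity checks of K\"orner and Marton \cite{km}, and its rate has the form found by Lim \emph{et al.} \cite{lim}. The scheme has no compression layer, so we do not claim that it contains noisy network coding on every channel.

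\section{Channel Model}
Throughout, $j\in\{1,2\}$ denotes a user and $k=3-j$ the other user. Logarithms have base 2, $C(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$.

\subsection{Discrete memoryless TWRC model}
A discrete memoryless TWRC (DM-TWRC) is a transition law $p(y_1,y_2,y_r|x_1,x_2,x_r)$ on finite alphabets. The messages $M_j$ are independent and uniform on $[1:2^{nR_j}]$. At time $i$, user $j$ sends a function of $(M_j,Y_j^{i-1})$ and the relay sends a function of $Y_r^{i-1}$. User $k$ estimates $M_j$ from $(M_k,Y_k^n)$. We call a rate pair achievable if it is a limit of pairs for which the average error probability can be made to vanish. The achievable pairs form the capacity region.

A code is \emph{non-adaptive}, or restricted, if the input of each user depends only on its own message. The relay remains arbitrary.

\subsection{Gaussian TWRC model}
As in \cite{zv}, the Gaussian channel is
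\begin{equation}
Y_k=X_j+X_r+Z_k,\qquad Y_r=X_1+X_2+Z_r. \label{model}
\end{equation}
The noises are independent, zero-mean and Gaussian, with variances $N_1,N_2,N_r>0$. The inputs have average power at most $P_1,P_2,P_r>0$.

Let $K$ be the covariance matrix of a zero-mean Gaussian vector $(W_1,W_2,X_r)$. Call $K$ \emph{admissible} if its diagonal is at most $(P_1,P_2,P_r)$. Let $\rho$ be the correlation coefficient of $W_1$ and $W_2$, with $\rho=0$ if either is constant. Define
\begin{align*}
\Gamma_j&=\Var(W_j+X_r|W_k)=\min_\lambda\Ex(W_j+X_r-\lambda W_k)^2,\\
E&=\Var(X_r|W_1,W_2).
\end{align*}

\subsection{Outer bounds}
We need two of the standard cut-set inequalities \cite{elgamal}.

\begin{lem}\label{lem:out}
Every achievable pair is a limit of pairs satisfying
\begin{equation}
R_j\le I(X_j,X_r;Y_k|X_k,Q),\quad j=1,2, \label{cut}
\end{equation}
for some $p(q,x_1,x_2,x_r)$. For non-adaptive codes, $X_1$ and $X_2$ are independent given $Q$. In the Gaussian channel, every achievable pair satisfies
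\begin{equation}
R_j\le C(\Gamma_j/N_k),\quad j=1,2, \label{gcut}
\end{equation}
for some admissible $K$. For non-adaptive codes one can take $\rho=0$, and then
\begin{equation}
\Gamma_1+\Gamma_2\le\Gamma_0:=2P_r+(1+2c-c^2)(P_1+P_2), \label{gind}
\end{equation}
where $c=\min\{1,\sqrt{P_r/(P_1+P_2)}\}$.
\end{lem}

\begin{proof}
By Fano's inequality,
\begin{align*}
nR_j-o(n)&\le\sum_i I(M_j;Y_{ki}|M_k,Y_k^{i-1})\\
&\le\sum_i I(X_{ji},X_{ri};Y_{ki}|X_{ki}).
\end{align*}
Taking $Q$ to be a uniform time index gives \eqref{cut}. In a non-adaptive code, $X_{1i}$ and $X_{2i}$ are independent.

In the Gaussian case, let $K$ be the covariance of the inputs after their conditional means given $Q$ are removed. The maximum entropy bound gives \eqref{gcut} up to $o(1)$. The admissible matrices form a compact set and $\Gamma_j$ is upper semicontinuous, so a limit point of these matrices satisfies \eqref{gcut}.

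If $\rho=0$, put $a_j=K_{jr}/\sqrt{K_{jj}}$, or $a_j=0$ if $K_{jj}=0$. Then $\|a\|^2\le P_r$ and $\Gamma_j=K_{jj}+K_{rr}+2a_j\sqrt{K_{jj}}-a_k^2$. Hence
\[
\Gamma_1+\Gamma_2\le P_1+P_2+2P_r+2\|a\|\sqrt{P_1+P_2}-\|a\|^2 .
\]
The right side is largest at $\|a\|=c\sqrt{P_1+P_2}$.
\end{proof}

\section{A Coordinated Decode-Forward and Compute-Forward Scheme}
Each message is divided into three parts. The relay decodes the first part, carried by $U_j$. It computes the sum of the codewords $V_1,V_2$ that carry the second parts. The third part uses only the direct link. Two blocks later, the first parts are sent again through the coordinated codewords $W_1,W_2$.

\subsection{Achievable rate for the DM-TWRC}
Let $V_1,V_2$ take values in a finite field $\mathbb F$. Consider finite-valued random variables with distribution
\begin{equation}
p(w_1,w_2,x_r)\prod_{j=1}^2p(u_j|w_j)p(v_j|w_j)p(x_j|w_j,u_j,v_j). \label{dist}
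\end{equation}
Write $W=(W_1,W_2)$, $\Omega=(W,X_r)$, $U_3=V_1+V_2$, and
\begin{align*}
\Delta&=I(W_1;W_2),\\
J_j&=I(X_r;Y_k|W,X_k),\\
G_j&=I(W_j,X_r;Y_k|W_k,X_k).
\end{align*}

\begin{thm}\label{thm:main}
Suppose that a distribution \eqref{dist} satisfies
\begin{equation}
\Delta=0\quad\text{or}\quad\Delta<\min\{J_1,J_2\}. \label{c0}
\end{equation}
Then the rates $R_j=R_{j0}+R_{jc}+R_{jd}$ are achievable whenever the nonnegative numbers $R_{j0},R_{jc},R_{jd},R_{30}$ satisfy
\begin{align}
\sum_{i\in S}R_{i0}&\le I(U_S;Y_r|U_{S^c},\Omega) \label{c1}\\
R_{jc}&\le[R_{30}-H(U_3|W)+H(V_j|W_j)]^+ \label{c2}\\
R_{jd}&\le I(X_j;Y_k|U_j,V_j,\Omega,X_k) \label{c3}\\
R_{jc}+R_{jd}&\le I(X_j;Y_k|U_j,\Omega,X_k)+J_j-\Delta \label{c4}\\
R_{j0}+R_{jd}&\le I(X_j;Y_k|V_j,\Omega,X_k)+G_j \label{c5}\\
R_j&\le I(X_j,X_r;Y_k|W_k,X_k) \label{c6}
\end{align}
for $j=1,2$ and all nonempty $S\subseteq\{1,2,3\}$. If $\Delta=0$, non-adaptive codes suffice.
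\end{thm}

\begin{rem}
Take $W_j,V_j$ constant and $R_{jc}=R_{30}=0$. Then \eqref{c4} follows from \eqref{c3}, and \eqref{c5} coincides with \eqref{c6}. What remains is the partial DF region of \cite[Theorem 1]{zv}, written in terms of the split rates. For general $W$, the bound \eqref{c6} on the total rate carries no penalty $\Delta$.
\end{rem}

\begin{proof}
Fix a small $\eta>0$. Lower each positive rate among $R_{j0},R_{jc},R_{jd}$ by $2\eta$. Lower $R_{30}$ by $\eta$, allowing it to become negative. Every inequality in \eqref{c1}--\eqref{c6} whose left side contains $R_{30}$ or a positive rate now has slack at least $\eta$. If $R_{jc}>0$, this holds for \eqref{c2} without the positive part. A message part of rate zero has no wrong values, so no other inequality will be needed.

Put $\epsilon=\eta/10$. The coordination index has rate $R_l=0$ if $\Delta=0$, and $R_l=\Delta+2\epsilon$ otherwise. In the latter case, take $\eta$ so small that $\Delta+3\epsilon<\min\{J_1,J_2\}$. Let
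\[
q=|\mathbb F|,\qquad \nu=\lceil n(H(U_3|W)-R_{30})/\log q\rceil .
\]
By \eqref{c1} with $S=\{3\}$, $\nu$ is positive.

Transmission lasts $B$ blocks of length $n$. The message $m_j(b)=(m_{j0}(b),m_{jc}(b),m_{jd}(b))$ carries information for $2\le b\le B-2$, and it is fixed and known for all other integers $b$. We let $n\to\infty$, then $B\to\infty$, then $\eta\to0$. Bold letters denote sequences of length $n$, and $p^n$ denotes a product law.

\subsubsection{Codebook generation}
Generate the following independently for each block $b$. A prime marks an index that refers to block $b-2$.
\begin{itemize}
\item Draw a uniform matrix $\mathsf H\in\mathbb F^{\nu\times n}$.
\item For each $m'_{j0}$ and $l\in[1:2^{nR_l}]$, draw $\mathbf w_j(m'_{j0},l)\sim p^n(w_j)$. All these sequences are independent.
\item For each such $\mathbf w_j$, draw $\mathbf u_j(m_{j0})\sim p^n(\cdot|\mathbf w_j)$ for every $m_{j0}$.
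\item For each such $\mathbf w_j$, let $\pi$ be the law of $\mathsf H\mathbf V$ for $\mathbf V\sim p^n(v_j|\mathbf w_j)$, with $\mathsf H$ fixed. Draw a syndrome $s_j\sim\pi$. For every $m_{jc}$, draw $\mathbf v_j(m_{jc})$ independently from the law of $\mathbf V$ given $\mathsf H\mathbf V=s_j$.
\item For each such $\mathbf w_j$ and each $(m_{j0},m_{jc},m_{jd})$, draw $\mathbf x_j\sim p^n(\cdot|\mathbf w_j,\mathbf u_j(m_{j0}),\mathbf v_j(m_{jc}))$.
\item For each $(m'_{10},m'_{20},l)$, each $\mathbf t'\in\mathbb F^n$ and each $l^+\in[1:2^{nR_l}]$, draw
\[
\mathbf x_r(m'_{10},m'_{20},l,\mathbf t',l^+)\sim p^n(\cdot|\mathbf w_1,\mathbf w_2),
\]
where $\mathbf w_j=\mathbf w_j(m'_{j0},l)$.
\item For each $(m'_{10},m'_{20},l)$, compute
\[
\phi=2^{-n(\Delta+\epsilon)}\frac{p^n(\mathbf w_1,\mathbf w_2)}{p^n(\mathbf w_1)p^n(\mathbf w_2)}
\]
and mark the triple independently with probability $\phi\,1\{\phi\le1\}$. Let $L_b(m'_{10},m'_{20})$ be the first marked $l$, or 1 if there is none. If $\Delta=0$, simply put $L_b=1$.
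\end{itemize}
All nodes know these objects.

\subsubsection{Encoding}
Let $l(b)=L_b(m_{10}(b-2),m_{20}(b-2))$ and $l(B+1)=1$. The indices $l(1),l(2),l(3)$ depend only on fixed messages, so every node knows them.

In block $b$, user $j$ sends the codeword $\mathbf x_j$ for $m_j(b)$ attached to $\mathbf w_j(m_{j0}(b-2),l(b))$. When $\Delta=0$, this rule is non-adaptive. Let $\mathbf t(b)$ be the sum of the two $\mathbf v$ codewords used in block $b$, with $\mathbf t(-1)=\mathbf t(0)=0$. The relay sends
\[
\mathbf x_r\big(m_{10}(b-2),m_{20}(b-2),l(b),\mathbf t(b-2),l(b+1)\big).
\]
This is causal, since $l(b+1)$ is determined by messages of block $b-1$. Each node uses its estimates in place of quantities that it has to decode.

\subsubsection{Decoding}
Say that $(\mathbf a,\mathbf y,\mathbf z)$ \emph{passes the test} $I(A;Y|Z)$ if
\[
\frac{p^n(\mathbf y|\mathbf a,\mathbf z)}{p^n(\mathbf y|\mathbf z)}\ge2^{n(I(A;Y|Z)-\epsilon)}.
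\]
For fixed $(\mathbf y,\mathbf z)$ and $\mathbf a\sim p^n(\cdot|\mathbf z)$, the ratio has mean one. Markov's inequality gives
\begin{equation}
\Pr\{\text{pass}\}\le2^{-n(I(A;Y|Z)-\epsilon)}. \label{test}
\end{equation}

\subsubsection*{Decoding at the relay}
After block $b\le B-2$, the relay knows the sequences $\mathbf w=(\mathbf w_1,\mathbf w_2)$ and $\mathbf x_r$ of that block, and the syndromes $s_1,s_2$. It looks for a unique $(\hat m_{10},\hat m_{20},\hat{\mathbf t})$ such that
\begin{equation}
\mathsf H\hat{\mathbf t}=s_1+s_2,\qquad p^n(\hat{\mathbf t}|\mathbf w)\ge2^{-n(H(U_3|W)+\epsilon)}, \label{syn}
\end{equation}
and all seven tests $I(U_S;Y_r|U_{S^c},\Omega)$ are passed with $\mathbf u_3=\hat{\mathbf t}$.

\subsubsection*{Decoding at each user}
We describe user 2, as user 1 is symmetric. After block $b\ge3$, it knows the messages up to block $b-3$ and the indices up to $l(b)$. Hence it knows $\mathbf w$ and $\mathbf x_r$ of block $b-2$.

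A candidate $(\hat m_1,\hat l)$ for $(m_1(b-2),l(b+1))$ determines $\hat{\mathbf u}_1,\hat{\mathbf v}_1,\hat{\mathbf x}_1$ and $\hat{\mathbf t}=\hat{\mathbf v}_1+\mathbf v_2$ in block $b-2$. It therefore also determines $\hat{\mathbf w}_1$ and $\hat{\mathbf x}_r$ in block $b$. User 2 looks for a unique candidate that passes
\begin{itemize}
\item in block $b-2$, the four tests $I_Z:=I(X_1;Y_2|Z,\Omega,X_2)$ for $Z=(U_1,V_1),\,U_1,\,V_1,\,\emptyset$;
\item in block $b$, the tests $J_1$, $G_1$ and $I(W_1;W_2)$.
\end{itemize}

\subsubsection{Error analysis}
Fix the messages. Consider the system in which every node is given the true values of whatever it should have decoded earlier. It agrees with the actual system up to the first error, so it suffices to bound each error probability in this system.

\emph{The true sequences.} Suppose $\Delta>0$. Under $p^n(w_1,w_2)$, the event $\{\phi\le1\}$ has probability $1-o(1)$ by the law of large numbers. For the true message pair, each $l$ is therefore marked independently with probability $(1-o(1))2^{-n(\Delta+\epsilon)}$. As $R_l=\Delta+2\epsilon$, some $l$ is marked with probability $1-o(1)$. The first marked pair has law $p^n(w_1,w_2)$ conditioned on $\{\phi\le1\}$. If $\Delta=0$, the pair has law $p^n(w_1,w_2)$ exactly.

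Averaging over $s_j$ shows that the transmitted $\mathbf v_j$ has law $p^n(\cdot|\mathbf w_j)$ for every $\mathsf H$. Thus the true sequences of each block are within total variation $o(1)$ of i.i.d. sequences with law \eqref{dist} and the corresponding outputs. They pass all tests and satisfy \eqref{syn} with probability $1-o(1)$.

Let $\mathcal G$ consist of the true indices $l(b)$, the true codewords and the outputs in all blocks. Given $\mathcal G$, the matrices $\mathsf H$ are still independent and uniform. The index $l(b)$ depends only on the $\mathbf w$ codewords and marks of the true messages. So, given $\mathcal G$, a codeword $\mathbf w_1(\hat m_{10},l(b))$ for a wrong $\hat m_{10}$ still has law $p^n(w_1)$. Unsent $\mathbf u$ and $\mathbf x$ codewords also keep their generating laws given their parents. These statements about one block remain true if we also condition on the codebooks of the other blocks.

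\emph{Wrong $\mathbf v$ codewords.} For a given user and block, let $\mathcal A$ be the event that
\[
\pi(s_j)\ge q^{-\nu}2^{-n\epsilon},\qquad p^n(\mathbf v_j|\mathbf w_j)\le2^{-n(H(V_j|W_j)-\epsilon)}.
\]
There are $q^\nu$ syndromes, so the first condition fails with probability at most $2^{-n\epsilon}$. The second holds with probability $1-o(1)$. Let $\hat{\mathbf v}_j$ be the codeword of a wrong $\hat m_{jc}$. Since $s_j=\mathsf H\mathbf v_j$,
\begin{multline*}
\Pr\{\hat{\mathbf v}_j=\mathbf v,\mathcal A\,|\,\mathcal G\}\\
\le q^\nu2^{n\epsilon}p^n(\mathbf v|\mathbf w_j)\Pr\{\mathsf H(\mathbf v-\mathbf v_j)=0\,|\,\mathcal G\}.
\end{multline*}
For $\mathbf v\ne\mathbf v_j$, the last probability is $q^{-\nu}$, so
\begin{equation}
\Pr\{\hat{\mathbf v}_j=\mathbf v,\mathcal A\,|\,\mathcal G\}\le2^{n\epsilon}p^n(\mathbf v|\mathbf w_j). \label{dom}
\end{equation}
For $\mathbf v=\mathbf v_j$, use the second condition in $\mathcal A$ and sum over $\hat m_{jc}$. The probability that $\mathcal A$ holds and some wrong index repeats $\mathbf v_j$ is at most
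\[
q\,2^{n(R_{jc}+H(U_3|W)-R_{30}-H(V_j|W_j)+2\epsilon)}.
\]
This vanishes by \eqref{c2} when $R_{jc}>0$, and there is no wrong index otherwise. Below, we intersect the users' error events with $\mathcal A$ and with the absence of such a repetition.

\emph{Errors at the relay.} Consider the candidates that are wrong exactly in the components $S\subseteq\{1,2,3\}$. Under \eqref{dist}, the variables $U_1,U_2,U_3,X_r$ are independent given $W$. If $3\notin S$, then \eqref{test} applies directly to each candidate.

If $3\in S$, a wrong $\hat{\mathbf t}$ has the required syndrome with probability $q^{-\nu}$, independently of the $\mathbf u$ codewords. For each $\hat{\mathbf t}$ that meets the second condition in \eqref{syn},
\[
q^{-\nu}\le2^{n(R_{30}+\epsilon)}p^n(\hat{\mathbf t}|\mathbf w).
\]
The sum over $\hat{\mathbf t}$ is thus at most $2^{n(R_{30}+\epsilon)}$ times an average over $p^n(\cdot|\mathbf w)$, to which \eqref{test} applies. In both cases the error probability is at most
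\[
2^{n(\sum_{i\in S}R_{i0}-I(U_S;Y_r|U_{S^c},\Omega)+2\epsilon)},
\]
which vanishes by \eqref{c1}.

\emph{Errors at user 2.} There are five cases. Where two blocks are used, we first bound the probability for block $b$ given $\mathcal G$ and the codebook of block $b-2$, and then average over that codebook.

(i) \emph{$\hat m_{10},\hat m_{1c}$ are right and $\hat l$ is wrong.} This requires $\Delta>0$. The codeword $\hat{\mathbf x}_r$ is unsent and depends only on $\hat l$. The test $J_1$ bounds the error probability by $2^{n(R_l-J_1+\epsilon)}\to0$.

(ii) \emph{$\hat m_{10},\hat m_{1c}$ are right and $\hat m_{1d}$ is wrong.} The test $I_{(U_1,V_1)}$ does not involve $\hat l$. It gives the bound $2^{n(R_{1d}-I_{(U_1,V_1)}+\epsilon)}$, which vanishes by \eqref{c3}.

(iii) \emph{$\hat m_{10}$ is right and $\hat m_{1c}$ is wrong.} Then $\hat{\mathbf t}$ is wrong, so $\hat{\mathbf x}_r$ is unsent. By \eqref{dom}, the law of $\hat{\mathbf x}_1$ on the events imposed above is at most $2^{n\epsilon}p^n(\cdot|\mathbf u_1,\mathbf w_1)$. The tests $I_{U_1}$ and $J_1$ give the bound
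\[
2^{n(R_{1c}+R_{1d}+R_l-I_{U_1}-J_1+3\epsilon)},
\]
which vanishes by \eqref{c4}.

In the last two cases $\hat m_{10}$ is wrong, so $\hat{\mathbf w}_1\sim p^n(w_1)$ and $\hat{\mathbf x}_r\sim p^n(\cdot|\hat{\mathbf w}_1,\mathbf w_2)$. If the test $I(W_1;W_2)$ is passed, then
\[
p^n(\hat{\mathbf w}_1)\le2^{-n(\Delta-\epsilon)}p^n(\hat{\mathbf w}_1|\mathbf w_2).
\]
Also, $p(w_1,x_r|w_2,x_2)=p(w_1,x_r|w_2)$. By \eqref{test}, the candidate passes the tests of block $b$ with probability at most
\begin{equation}
2^{-n(\Delta+G_1-2\epsilon)}. \label{refund}
\end{equation}
The term $\Delta$ in \eqref{refund} offsets the $2^{nR_l}$ choices of $\hat l$.

(iv) \emph{$\hat m_{10}$ is wrong and $\hat m_{1c}$ is right.} Here $\hat{\mathbf x}_1\sim p^n(\cdot|\mathbf v_1,\mathbf w_1)$. The test $I_{V_1}$ and \eqref{refund} give the bound
\[
2^{n(R_{10}+R_{1d}+R_l-\Delta-I_{V_1}-G_1+3\epsilon)},
\]
which vanishes by \eqref{c5}.

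(v) \emph{Both $\hat m_{10}$ and $\hat m_{1c}$ are wrong.} The test $I_\emptyset$, \eqref{dom} and \eqref{refund} give the bound
\[
2^{n(R_1+R_l-\Delta-I_\emptyset-G_1+4\epsilon)}.
\]
By the chain rule, $I_\emptyset+G_1=I(X_1,X_r;Y_2|W_2,X_2)$, so this vanishes by \eqref{c6}.

A union bound over the blocks and the three decoders shows that the error probability, averaged over codebooks, tends to zero. Hence a good deterministic code exists.
\end{proof}

\subsection{Capacity of the DM-TWRC with side links}
Take any DM-TWRC and add three independent discrete memoryless links. For $j=1,2$, a link of capacity $C_j$ goes from user $j$ to the relay. A link of capacity $C_0>0$ leaves the relay, and both users see its output. In this subsection, $X_j,X_r,Y_k$ refer to the original channel.

\begin{thm}\label{thm:side}
For every $p(x_1,x_2,x_r)$ with $I(X_1;X_2)<C_0$, the rates
\begin{equation}
R_j=\min\{C_j,\;C_0+I(X_j,X_r;Y_k|X_k)\} \label{side}
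\end{equation}
are achievable. Suppose that $C_0\ge\log\min\{|\mathcal X_1|,|\mathcal X_2|\}$ and $C_j\ge C_0+\max_pI(X_j,X_r;Y_k|X_k)$ for $j=1,2$. Then the capacity region is the set of pairs with
\begin{equation}
R_j\le C_0+I(X_j,X_r;Y_k|X_k),\quad j=1,2, \label{sidecap}
\end{equation}
for some joint distribution $p(x_1,x_2,x_r)$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:main} to the enlarged channel. Give the side links independent capacity-achieving inputs. Let $U_j$ be the input of link $j$, let $W_j=X_j$, and let $V_j$ be constant. Put $R_j=R_{j0}$ and $R_{30}=0$. Then $J_j\ge C_0>\Delta$. Condition \eqref{c1} reduces to $R_j\le C_j$, and \eqref{c5} and \eqref{c6} both reduce to \eqref{sidecap}. This proves \eqref{side}.

Under the further assumptions, every $p$ of full support has $I(X_1;X_2)<C_0$, and such distributions are dense. So the whole region \eqref{sidecap} is achievable. Conversely, for any link capacities, the right side of \eqref{cut} for the enlarged channel is at most
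\begin{equation}
C_0+I(X_j,X_r;Y_k|X_k,Q). \label{sideout}
\end{equation}
Removing $Q$ can only increase this expression.
\end{proof}

The next example shows how large the gain over non-adaptive codes can be. It is modeled on the erasure construction of \cite{nelh}.

\begin{cor}\label{cor:two}
For every integer $m\ge1$, there is a DM-TWRC on which $(m,m)$ is achievable, while all pairs achievable by non-adaptive codes satisfy
\[
R_1+R_2\le m+8\log(m+1)+7 .
\]
\end{cor}

\begin{proof}
Let $X_j\in\mathbb F_2^m$, and let $O$ be the set of input pairs with inner product zero. Both users receive $Y=(X_1,X_2)$ on $O$ and an erasure otherwise. The relay has only side links, with $C_0=1$ and $C_1=C_2=m$. Since $|O|>2^{2m-1}$, the uniform law on $O$ has $I(X_1;X_2)<1$ and $H(X_j|X_k)>m-1$. So \eqref{side} gives $(m,m)$.

Now let $X_1,X_2$ be independent, and define the levels $\lambda_j=\min\{m,\lfloor-\log p(X_j)\rfloor\}$. Level $a$ contains at most $2^{a+1}$ symbols, each of probability at most $2^{-a}$. Conditioning on $1_O$ and $\lambda_j$ gives
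\[
H(Y|X_k)\le2+\log(m+1)+\Ex[1_O\lambda_j].
\]
Let $\mu$ be the probability of a pair of levels $(a_1,a_2)$. As in Lindsey's lemma, we use the fact that the matrix $((-1)^{\langle x_1,x_2\rangle})$ has operator norm $2^{m/2}$. It implies
\[
\Pr\{O,\lambda_1=a_1,\lambda_2=a_2\}\le\tfrac12\mu+\tfrac12\,2^{(m-a_1-a_2)/2}.
\]
If $a_1+a_2>m+6\log(m+1)$, this pair contributes at most $m\mu+m(m+1)^{-3}$ to $\Ex[1_O(\lambda_1+\lambda_2)]$, because $a_1+a_2\le2m$. Any other pair contributes at most $(m+6\log(m+1))\mu$. Summing over the $(m+1)^2$ pairs yields
\[
H(Y|X_1)+H(Y|X_2)\le m+8\log(m+1)+5.
\]
Apply this for each value of $Q$ in \eqref{sideout}, and add $2C_0=2$.
\end{proof}

\section{The Coordinated Scheme for the Gaussian TWRC}
We return to the channel \eqref{model}, which has no side links. Coordination helps here because a coherent relay sends a combination of $W_1$ and $W_2$ with positive coefficients. That combination needs less power when $W_1$ and $W_2$ are negatively correlated.

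\subsection{Rate region for the Gaussian TWRC}
Choose a covariance $K$ with $|\rho|<1$ and powers $P_{j0},P_{jc},P_{jd}\ge0$. Put
\begin{align*}
F_j&=P_{j0}+P_{jc}+P_{jd},& P_{30}&=P_{1c}+P_{2c},\\
N'&=N_r+P_{1d}+P_{2d},& \Delta&=-\tfrac12\log(1-\rho^2),\\
J_j&=C\big(E/(F_j+N_k)\big),& G_j&=C\big(\Gamma_j/(F_j+N_k)\big).
\end{align*}

\begin{thm}\label{thm:gauss}
Suppose that $K_{jj}+F_j\le P_j$, $K_{rr}\le P_r$, and \eqref{c0} holds. Then the rates $R_j=R_{j0}+R_{jc}+R_{jd}$ are achievable on \eqref{model} whenever the nonnegative numbers $R_{j0},R_{jc},R_{jd},R_{30}$ satisfy
\begin{align}
\sum_{i\in S}R_{i0}&\le C\Big(\sum_{i\in S}P_{i0}/N'\Big) \label{g1}\\
R_{jc}&\le\big[R_{30}+\tfrac12\log(P_{jc}/P_{30})\big]^+ \label{g2}\\
R_{jd}&\le C(P_{jd}/N_k) \label{g3}\\
R_{jc}+R_{jd}&\le C\big((P_{jc}+P_{jd})/N_k\big)+J_j-\Delta \label{g4}\\
R_{j0}+R_{jd}&\le C\big((P_{j0}+P_{jd})/N_k\big)+G_j \label{g5}\\
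R_j&\le C\big((\Gamma_j+F_j)/N_k\big) \label{g6}
\end{align}
for $j=1,2$ and all nonempty $S\subseteq\{1,2,3\}$. The right side of \eqref{g2} is read as zero if $P_{jc}=0$. If $\rho=0$, non-adaptive codes suffice.
\end{thm}

\begin{proof}
The proof of Theorem \ref{thm:main} needs a finite alphabet only for $V_1,V_2$. For the other variables it uses likelihood ratios and the law of large numbers. It therefore applies, with densities, to the distributions below, whose mutual informations are finite. To meet the power constraints, let a node stop sending if it would exceed its energy budget. This has vanishing probability when the input second moments are strictly below the limits.

Let $(W_1,W_2,X_r)\sim\mathcal N(0,K)$. Independently, let $U_j,\tilde V_j,D_j$ be independent zero-mean Gaussians with variances $P_{j0},P_{jc},P_{jd}$. For an integer $M$, let $V_j$ be the integer in $[-M^2,M^2]$ nearest to $M\tilde V_j$. Regard it as an element of a prime field of size greater than $4M^2$. Then $U_3$ determines the integer sum $V_1+V_2$. Set
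\[
X_j=W_j+U_j+V_j/M+D_j .
\]
Multiply the three inputs by a factor that tends to one as $M\to\infty$ and makes the power constraints strict.

Consider a mutual information in Theorem \ref{thm:main} that involves a channel output. After subtracting the conditional mean of that output, it has the form $I(\xi;\xi+\zeta)$, where $\xi$ and $\zeta$ are independent of each other and of the conditioning variables. As $M\to\infty$, $(\xi,\zeta)$ converges in law to a Gaussian pair. Mutual information is lower semicontinuous under convergence in law. So the limit inferior of each such term is at least its Gaussian value, which is the value shown in $J_j$, $G_j$, \eqref{g1} and \eqref{g3}--\eqref{g6}. The quantity $\Delta$ does not depend on $M$.

If $P_{jc}>0$, the entropy of the quantized Gaussian satisfies $H(V_j)-\log M\to\frac12\log(2\pi eP_{jc})$. The maximum entropy bound for integer variables gives
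\[
H(U_3)\le\tfrac12\log\big(2\pi e(\Var(V_1+V_2)+\tfrac1{12})\big).
\]
Hence $\liminf[H(V_j)-H(U_3)]\ge\frac12\log(P_{jc}/P_{30})$.

Lower each positive message rate by $2\eta$, and lower $R_{30}$ by $\eta$ if it is positive. If $R_{30}=0$, then $R_{1c}=R_{2c}=0$. In either case \eqref{c0}--\eqref{c6} hold for large $M$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{rem}\label{rem:contain}
With $\rho=0$ and $P_{jc}=0$, Theorem \ref{thm:gauss} gives the region of \cite[Theorem 1]{haija} for the channel \eqref{model}.

It also contains \cite[Theorem 2]{zv}. Take $K=\diag(0,0,P_r)$, $P_{jd}=0$ and $R_{30}=C(P_{30}/N_r)$, and let $P_{j0},P_{jc}$ be the Gaussian and lattice powers used there. In the notation of \cite{zv}, the bounds $I_1,I_2,I_3$ imply \eqref{g1}, and $I_4,I_5$ are \eqref{g2}. The bound $I_8$ is at most the right side of \eqref{g4}. Moreover,
\[
I_6=\tfrac12\log\frac{P_1+P_r+N_2}{P_{1c}+\bar\gamma P_r+N_2},\quad
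I_8\le C\Big(\frac{P_{1c}+\bar\gamma P_r}{N_2}\Big).
\]
Thus $I_6\le G_1+C(P_{10}/N_2)$ and $I_6+I_8\le C((P_1+P_r)/N_2)$, which give \eqref{g5} and \eqref{g6}. The same argument applies to $I_7$ and $I_9$.
\end{rem}

A weak correlation brings a gain of first order and has a cost of second order, as with the facilitator in \cite{nel}. This leads to a strict improvement at every user SNR.

\begin{cor}\label{cor:strict}
Fix any $P_1,P_2,P_r,N_1,N_2>0$. For all sufficiently small $N_r$, Theorem \ref{thm:gauss} achieves a pair outside the bound \eqref{gcut} with $\rho=0$. No non-adaptive code achieves this pair.
\end{cor}

\begin{proof}
Take $c$ from Lemma \ref{lem:out}. Let $\Var W_j=P_j$ and $\rho=-\tau$. Let $X_r$ be $c(W_1+W_2)$ plus an independent term that brings its power to $P_r$. Then
\begin{align*}
E&=P_r-c^2(P_1+P_2)+2c^2\tau\sqrt{P_1P_2},\\
\Gamma_j&=(1-\tau^2)(1+c)^2P_j+E .
\end{align*}
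It follows that $E\ge2c^2\tau\sqrt{P_1P_2}$, that $\Delta=O(\tau^2)$, and that
\[
\Gamma_1+\Gamma_2=\Gamma_0+4c^2\tau\sqrt{P_1P_2}-O(\tau^2).
\]
Fix $\tau>0$ so small that $\Gamma_1+\Gamma_2>\Gamma_0$ and $\Delta<C(E/N_k)$ for $k=1,2$.

Replace $K$ by $(1-\eta)K$, and set $P_{j0}=\eta P_j$ and $P_{jc}=P_{jd}=0$. For small $\eta>0$, condition \eqref{c0} holds and we still have $\Gamma_1+\Gamma_2>\Gamma_0$. The rates $R_j=R_{j0}=C(\Gamma_j/N_k)$ and $R_{30}=0$ satisfy \eqref{g2}--\eqref{g6}. They satisfy \eqref{g1} for small $N_r$. Finally, $\sum_jN_k(2^{2R_j}-1)>\Gamma_0$, which \eqref{gcut} and \eqref{gind} exclude when $\rho=0$.
\end{proof}

\subsection{Capacity to within a vanishing gap}
Let $P_-$ and $P_+$ be the smallest and largest of $P_1,P_2,P_r$, and put $\kappa=P_+/P_-$. Let $N_-=\min\{N_1,N_2\}$ and $N_+=\max\{N_1,N_2\}$.

\begin{thm}\label{thm:gap}
Suppose that
\[
\theta:=\max\Big\{12\kappa\frac{N_+}{P_-},\;70\kappa^2\sqrt{\frac{N_r}{N_-}}\Big\}<1,
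\]
and put $\delta=-\frac12\log(1-\theta)$. For every admissible $K$, the rates
\[
R_j=[C(\Gamma_j/N_k)-\delta]^+,\quad j=1,2,
\]
are achievable. If $\rho=0$, they are achievable by non-adaptive codes.
\end{thm}

By Lemma \ref{lem:out}, the union of the rectangles \eqref{gcut} is therefore the capacity region to within $\delta$ bits per user. The union over $\rho=0$ is the non-adaptive capacity region to the same accuracy. For bounded $\kappa$, the gap $\delta$ tends to zero as $N_+/P_-\to0$ and $N_r/N_-\to0$, at any relative speed.

\begin{proof}
We first bound $\Delta$. Let $\sigma=\sqrt{1-\rho^2}$. The triangle inequality gives $\sqrt{\Gamma_j}\le\sigma\sqrt{P_j}+\sqrt{P_r}$, so
\[
\Gamma_j\le P_r+P_j(\sigma^2+2\sigma\sqrt\kappa).
\]
If $\sigma\le\sqrt{\kappa+1}-\sqrt\kappa$, this is at most $P_r+P_j$ for both users, and we may replace $K$ by $\diag(P_1,P_2,P_r)$. Hence we may assume
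\begin{equation}
2^{2\Delta}=\sigma^{-2}<(\sqrt{\kappa+1}+\sqrt\kappa)^2<4\kappa+2. \label{dbound}
\end{equation}

Apply Theorem \ref{thm:gauss} with $K'=(1-\theta)K+\diag(0,0,\theta P_r)$. This matrix has the same $\rho$, and its other parameters satisfy
\[
E'\ge\theta P_-,\qquad(1-\theta)\Gamma_j\le\Gamma_j'\le4P_+ .
\]
Choose $P_{j0}=\alpha$, $P_{jc}=\beta$ and $P_{jd}=0$, where
\[
2\alpha+N_r=\frac{N_-}2,\qquad\beta=\frac{\theta P_-}{12\kappa}.
\]
The definition of $\theta$ gives $\beta\ge N_+$ and $0<\alpha\le\beta/4$. So $F_j\le5\beta/4\le\theta P_-$, and the power constraints hold. Also $F_j+N_k\le9\beta/4$, so
\[
2^{2J_j}\ge1+16\kappa/3>4\kappa+2 .
\]
Together with \eqref{dbound}, this proves \eqref{c0}.

Take $R_{jd}=0$ and
\begin{gather*}
R_{jc}=C\Big(\frac\beta{N_k}\Big),\qquad R_{j0}=C\Big(\frac{\Gamma_j'}{\beta+N_k}\Big),\\
R_{30}=C\Big(\frac{2\beta}{2\alpha+N_r}\Big).
\end{gather*}
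This choice lets the relay compute the sum first and decode $U_1,U_2$ afterwards, the reverse of the order in \cite{zv}. The decoded layers can then stay below the noise level of the users.

To check \eqref{g1}, note that
\[
2^{2R_{j0}}\le1+\frac{48\kappa^2}\theta\le\frac{49\kappa^2}\theta\le\sqrt{\frac{N_-}{2N_r}}=\sqrt{1+\frac{2\alpha}{N_r}} .
\]
Thus $R_{j0}\le\frac12C(2\alpha/N_r)\le C(\alpha/N_r)$, which gives \eqref{g1} for $S\subseteq\{1,2\}$. For such $S$, including the empty set, adding $R_{30}\le C(2\beta/(|S|\alpha+N_r))$ gives \eqref{g1} for $S\cup\{3\}$.

The right side of \eqref{g2} is $\frac12\log(\frac12+2\beta/N_-)$. It is at least $R_{jc}$ because $\beta\ge N_-$. Condition \eqref{g3} is trivial, and \eqref{g4} follows from $J_j>\Delta$. The right side of \eqref{g5} is at least
\[
C\Big(\frac\alpha{\beta+N_k}\Big)+C\Big(\frac{\Gamma_j'}{\alpha+\beta+N_k}\Big)=C\Big(\frac{\alpha+\Gamma_j'}{\beta+N_k}\Big),
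\]
which exceeds $R_{j0}$. Finally, $R_{j0}+R_{jc}=C((\Gamma_j'+\beta)/N_k)$. This satisfies \eqref{g6}, and it is at least $C((1-\theta)\Gamma_j/N_k)\ge C(\Gamma_j/N_k)-\delta$.
\end{proof}

\begin{cor}\label{cor:sym}
Let $P_1=P_2=P$, $P_r=4P$ and $N_1=N_2=N$. The largest achievable equal rate is at most $C(27P/(4N))$. For non-adaptive codes it is at most $C(6P/N)$. As $P/N\to\infty$ and $N_r/N\to0$, both bounds are attained up to $o(1)$, so the gain from adaptation tends to $\frac12\log\frac98$ bit per user.
\end{cor}

\begin{proof}
Taking expectations in the identity
\begin{multline*}
(W_1+X_r-\tfrac12W_2)^2+(W_2+X_r-\tfrac12W_1)^2\\
+(W_1+W_2-\tfrac12X_r)^2=\tfrac94(W_1^2+W_2^2+X_r^2)
\end{multline*}
shows that $\Gamma_1+\Gamma_2\le27P/2$. The choice $\Var W_j=P$, $\rho=-\frac12$ and $X_r=2(W_1+W_2)$ gives $\Gamma_1=\Gamma_2=27P/4$.

For $\rho=0$, \eqref{gind} gives $\Gamma_1+\Gamma_2\le12P$. Letting $X_r$ be $W_1+W_2$ plus an independent term of power $2P$ gives $\Gamma_1=\Gamma_2=6P$. Now apply Lemma \ref{lem:out} and Theorem \ref{thm:gap}.
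\end{proof}

\section{Numerical Results}
The gain appears well before the bound in Theorem \ref{thm:gap} becomes small. Consider \eqref{model} with $P_1=P_2=100$, $P_r=400$ and $N_1=N_2=1$. Table \ref{tab} lists two symmetric choices for Theorem \ref{thm:gauss}. In both, $P_{jd}=R_{jd}=0$ and $R_{30}=C(2P_{jc}/(2P_{j0}+N_r))$. The relay input is $g(W_1+W_2)$ plus an independent term of power $E$. Conditions \eqref{c0} and \eqref{g1}--\eqref{g6} can be checked by substitution.

\begin{table}[t]
\centering
\caption{Two operating points of the coordinated scheme}\label{tab}
\begin{tabular}{c|cc}
 & $N_r=10^{-3}$ & $N_r=10^{-5}$\\ \hline
$\Var W_j$ & $90$ & $98$\\
$\rho$ & $-1/3$ & $-1/2$\\
$(g,\,E)$ & $(5/3,\ 200/3)$ & $(2,\ 8)$\\
$(P_{j0},\,P_{jc})$ & $(0.05,\ 9.95)$ & $(0.05,\ 1.95)$\\
$(2^{2R_{j0}},\,2^{2R_{jc}})$ & $(10,\ 64.6)$ & $(100,\ 6.72)$\\ \hline
$R_1=R_2$ & $\frac12\log646\approx4.668$ & $\frac12\log672\approx4.696$
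\end{tabular}
\end{table}

On this channel, the two regions of \cite{zv} give each user at most $C(500)\approx4.484$ bits. By Corollary \ref{cor:sym}, no non-adaptive code has an equal rate above $C(600)\approx4.616$, and no code at all has one above $C(675)\approx4.700$. Both points in the table exceed the non-adaptive bound. The second is within $0.005$ bit of the equal-rate capacity.

As a discrete example, add side links to the binary multiplying channel $Y_1=Y_2=X_1X_2$. Shannon's inner and outer bounds on its equal rate are about $0.6170$ and $0.6942$ \cite{shannon}. The outer value is attained by $p(0,0)=0$ and $p(0,1)=p(1,0)\approx0.2764$, for which $I(X_1;X_2)\approx0.156$. Suppose that $C_0\ge0.16$ and $C_1,C_2\ge C_0+0.7$. By \eqref{side} and \eqref{sideout}, the equal-rate capacity is exactly $C_0$ plus Shannon's outer value. Non-adaptive codes reach at most $C_0$ plus his inner value.

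\section{Conclusion}
A relay that decodes parts of both messages can make the users' inputs dependent, and the users recover the rate of the coordination index when they decode. The resulting regions contain those of \cite{zv} and can lie beyond the cut-set bound for independent inputs. They give the capacity region of the DM-TWRC with sufficiently large side links. They also give the Gaussian capacity region up to a vanishing gap for bounded power ratios, high user SNR and relatively small relay noise. The exact Gaussian capacity at finite SNR, and the value of coordination when the relay and the users have similar noise levels, are not settled here.

\end{document}
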